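# SHARP POWER LAWS RELATING THE BOOTSTRAP AND NORMAL APPROXIMATIONS TO A SUM

Claude

*Autonomous unpublished manuscript*

Let $S$ be a sum of $n\ge2$ independent and identically distributed random variables. Write $\Delta$ for the uniform error of the standard normal approximation to the distribution of $S$, and $\Delta^*$ for that of the standardized bootstrap approximation. With no moment or smoothness assumption, we show that $\Delta^*$ is at most of order $(\Delta+n^{-1})^{3/4}$ in probability, and that $\Delta^*\ge c(\Delta+n^{-1/2})^3$ with probability at least $c$. The constants are absolute, and neither exponent can be improved. The upper bound is attained along a subsequence by a single distribution with finite variance. The lower bound is attained by a sequence of distributions converging to a three-point law. For a fixed distribution with finite variance and at least four points of support, the cube may be replaced by a square, with a constant depending on the distribution.

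**1. Introduction.** For a smooth, skewed distribution with enough moments, the normal approximation to a standardized sum has error of order $n^{-1/2}$, and the bootstrap reduces this to $n^{-1}$. Singh (1981) showed that in the nonlattice case a finite third moment is enough to remove the term of order $n^{-1/2}$. Hall (1988) examined what happens without third moments. He found that the two approximations are then often equivalent, and that for some distributions the ratio of the bootstrap error to the normal error is almost surely unbounded. So the bootstrap may either gain or lose against the normal approximation. We ask how large the gain or the loss can be, over all distributions and all sample sizes.

To state the answer we need some notation. Let $n\ge2$, and let $Y,Y_1,\dots,Y_n$ be independent with an arbitrary common distribution. Any centring and norming constants are absorbed into $Y$. Put

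$$S\equiv\sum_{j=1}^nY_j,\qquad \overline Y\equiv S/n,\qquad V^2\equiv\sum_{j=1}^n(Y_j-\overline Y)^2,\qquad Z_j\equiv(Y_j-\overline Y)/V.$$

Let $F$ be the distribution function of $S$ and $\Phi$ the standard normal distribution function. Let $F^*$ be the distribution function, given the sample, of the sum of $n$ draws with replacement from $Z_1,\dots,Z_n$. If $V=0$, take $F^*\equiv\Phi$. With $\|\cdot\|$ denoting the supremum norm, the two errors are

$$\Delta\equiv\|F-\Phi\|,\qquad \Delta^*\equiv\|F-F^*\|.$$

Hall's setting is $Y=n^{-1/2}X$, where $X$ has a fixed distribution with zero mean and unit variance.

Our answer is

$$(\Delta+n^{-1/2})^3\ \lesssim\ \Delta^*\ \lesssim\ (\Delta+n^{-1})^{3/4}. \tag{1.1}$$

The upper bound holds in probability, the lower bound holds with probability bounded away from zero, and both are uniform in $n$ and in the distribution of $Y$. Suppose, for instance, that the normal error has its usual order $n^{-1/2}$. Then the order of the bootstrap error lies between $n^{-3/2}$ and $n^{-3/8}$, and both extremes occur (Examples 3.1 and 3.3). The loss can thus be a power of $n$, even in probability. In the examples of almost sure failure studied in Hall's Example 3.4, the ratio of errors stays bounded in probability.

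The qualitative content of (1.1) is known. Following Bickel and Freedman (1981) and Athreya (1987), necessary conditions for consistency of the bootstrap were obtained by Giné and Zinn (1989) and Hall (1990). Mammen (1992) allowed the distribution to depend on $n$, and proved that the bootstrap of a linear statistic is consistent precisely when the normal approximation is. See also del Barrio, Matrán and Cuesta-Albertos (1999). The bounds (1.1) give that equivalence, for the standardized sum, its exact moduli in both directions. Earlier comparisons of rates, such as those of Hall (1988) and Hall and Jing (1998), assume moment conditions or regular tail behaviour. Combining the Berry–Esseen theorem with a converse of the type proved by Hall and Barbour (1984) gives the upper bound with exponent $1/2$. We know of no earlier lower bound on the rate that is valid for every distribution.

Both proofs involve the sums $\sum_jZ_j^3$ and $\sum_jZ_j^4$, whose role was identified by Hall (1988). For the lower bound we show that they can be recovered accurately from $F^*$, and that they cannot both fluctuate unusually little. One of them can, and this is why the exponent is 3 and not 2.

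For the upper bound, the exponent $3/4$ comes from an elementary estimate of $\sum_jZ_j^3$. The difficulty lies with rounding errors. For a fixed distribution these are $O(n^{-1/2})$, but a uniform result must cover distributions that are nearly lattice on many scales. We have to deduce that $F^*$ is smooth, knowing only that $F$ is close to $\Phi$. Lemmas 4.3–4.5 do this.

Section 2 states the theorems, Section 3 shows that they are sharp, and Section 4 contains the proofs.

**2. Bounds for the bootstrap error.** Throughout, $C$ and $c$ are positive constants that may change from line to line. They are absolute unless otherwise indicated. Our first result limits the loss.

THEOREM 2.1. *There are absolute constants $C,c>0$ such that for every $n\ge2$, every distribution of $Y$ and every $x\ge1$,*

$$P\{\Delta^*>x(\Delta+n^{-1})^{3/4}\}\le Cx^{-c}.$$

In particular, $\Delta^*/(\Delta+n^{-1/2})=O_p(n^{1/8})$ uniformly over all distributions. The value of $c$ given by our proof is small, and we do not claim the corresponding bound for $E(\Delta^*)$.

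The second result limits the gain.

THEOREM 2.2. *There is an absolute constant $c>0$ such that for every $n\ge2$ and every distribution of $Y$,*

$$P\{\Delta^*\ge c(\Delta+n^{-1/2})^3\}\ge c.$$

For a fixed distribution with finite variance and at least four points of support, the classical squaring of the error is the most that can be achieved.

THEOREM 2.3. *Let $Y=n^{-1/2}X$, where $X$ has a fixed distribution with zero mean, unit variance and at least four points of support. There is a constant $c>0$, depending on that distribution, such that for every $n\ge2$,*

$$P\{\Delta^*\ge c(\Delta+n^{-1/2})^2\}\ge c.$$

Theorems 2.2 and 2.3 are proved by contradiction, and the proofs give no numerical value for $c$.

When $V>0$, define

$$\hat\gamma\equiv\sum_{j=1}^nZ_j^3,\qquad \hat\kappa\equiv\sum_{j=1}^nZ_j^4.$$

The third and fourth cumulants of $F^*$ are $\hat\gamma$ and $\hat\kappa-3n^{-1}$. Since $\sum_jZ_j^2=1$,

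$$n^{-1}\le\hat\kappa\le\max_jZ_j^2\le1,\qquad |\hat\gamma|\le\sum_j|Z_j|^3\le\hat\kappa^{1/2}. \tag{2.1}$$

In terms of the original observations,

$$V^3\hat\gamma=\sum_jY_j^3-3\overline YV^2-n\overline Y^3,\qquad V^4\hat\kappa\le16\sum_jY_j^4. \tag{2.2}$$

The next lemma, proved in Section 4, recovers both cumulants from $F^*$ in a way that is stable in the supremum norm.

LEMMA 2.1. *There are real functionals $\ell_3,\ell_4$ on distribution functions, satisfying $\ell_k(\Phi)=0$ and $|\ell_k(G)-\ell_k(G')|\le C\|G-G'\|$, such that for every sample with $V>0$,*

$$|\ell_3(F^*)-\hat\gamma|+|\ell_4(F^*)-(\hat\kappa-3n^{-1})|\le C\hat\kappa^2.$$

**3. Attainment of the bounds.** Example 3.1 shows that Theorem 2.1 is sharp at every small value of $\Delta+n^{-1}$. Example 3.2 shows that fixing the distribution does not improve the exponent. Example 3.3 treats Theorems 2.2 and 2.3. Below, $N$ is a standard normal variable independent of the others.

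EXAMPLE 3.1. Let $n^{-1/4}\le b\le b_0$, where $b_0$ is a small absolute constant. Let $W$ take each of the values $\pm1$ with probability $(2n)^{-1}$ and be zero otherwise, and put

$$Y\equiv\{(1-b^2)/n\}^{1/2}N+bW.$$

We claim that $\Delta+n^{-1}\asymp b^4$ and $P(\Delta^*\ge cb^3)\ge c$.

With $h(u)\equiv\Phi\{(x-u)/(1-b^2)^{1/2}\}$ we have

$$F(x)-\Phi(x)=Eh\Big(b\sum_jW_j\Big)-Eh(bN).$$

The variables $\sum_jW_j$ and $N$ have the same first three moments, and fourth moments at most 4. Taylor's theorem gives $\Delta\le Cb^4$.

With probability at least $e^{-1}$, exactly one $W_j$ is nonzero. Given this event, the corresponding observation is $\pm b+O_p(b^2)$, and the others contribute $O_p(n^{-1})=O_p(b^4)$ to each of $\sum_jY_j^3$ and $\sum_jY_j^4$. So if $b_0$ is small, then with conditional probability at least $\frac12$,

$$\tfrac12\le V\le2,\qquad|S|\le C,\qquad\Big|\sum_jY_j^3\Big|\ge\tfrac12b^3,\qquad\sum_jY_j^4\le Cb^4.$$

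By (2.2), these imply $|\hat\gamma|\ge cb^3$ and $\hat\kappa\le Cb^4$. Lemma 2.1 gives $\|F^*-\Phi\|\ge cb^3$, and hence $\Delta^*\ge cb^3$. Finally, Theorem 2.1 now forces $\Delta+n^{-1}\ge cb^4$.

EXAMPLE 3.2. Let $Y=n^{-1/2}X$, with $X$ fixed, symmetric and of unit variance. Theorems 2.1–2.3 and formula (2.4) of Hall (1988) imply that

$$\Delta=O\big[E\{X^2\min(1,X^2/n)\}+n^{-1/2}\big],$$

and that almost surely

$$\|F^*-\Phi\|\ge cn^{-3/2}\Big|\sum_jX_j^3\Big|-O(n^{-1/2}).$$

Put $n_k\equiv2^{2^k}$ for $k\ge1$. Let $W$ take each of the values $\pm n_k^{3/8}$ with probability $(2n_k)^{-1}$ and be zero otherwise. Then $\sigma^2\equiv E(W^2)=\sum_kn_k^{-1/4}$ is finite, and we take $X\equiv W/\sigma$. When $n=n_k$,

$$E\{W^2\min(1,W^2/n)\}\le n^{-1}\sum_{l\le k}n_l^{1/2}+\sum_{l>k}n_l^{-1/4}=O(n^{-1/2}).$$

With probability at least $1-e^{-1}$, some $|W_j|$ equals $n^{3/8}$. Given the moduli, symmetry then shows that $|\sum_jW_j^3|\ge n^{9/8}$ with probability at least $\frac12$. Therefore, along $\{n_k\}$,

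$$\Delta=O(n^{-1/2})\qquad\text{and}\qquad\liminf P(\Delta^*\ge cn^{-3/8})>0.$$

EXAMPLE 3.3. Let $X_0$ take the values $-1$, $2-\sqrt3$ and $2+\sqrt3$ with respective probabilities $\frac13$, $(2+\sqrt3)/6$ and $(2-\sqrt3)/6$. Its first four moments are $0,1,2,9$. Its support is the zero set of

$$p(x)\equiv x^3-3x^2-3x+1,$$

which is the influence function of skewness at this law. Three-point laws with the analogous degeneracy for sample central moments were studied by Afendras, Papadatos and Piperigou (2018). Put

$$W\equiv X_0+n^{-1/2}N,\qquad Y\equiv(n+1)^{-1/2}W.$$

We claim that $\Delta\asymp n^{-1/2}$ and $\Delta^*=O_p(n^{-3/2})$.

We use the standard form of the Edgeworth expansion that follows from the characteristic function estimates and smoothing inequality in Petrov (1975, Chapters V and VI). Suppose a law has zero mean, unit variance, fifth absolute moment at most $A$, and third and fourth cumulants $k_3,k_4$. Let $G$ and $\chi$ be the distribution function and characteristic function of the standardized sum of $n$ copies. Then

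$$\Big\|G-\Phi+\frac{k_3\Phi^{(3)}}{6n^{1/2}}-\frac{3k_4\Phi^{(4)}+k_3^2\Phi^{(6)}}{72n}\Big\|\le C_An^{-3/2}+C\int_{c_An^{1/2}}^{n^{3/2}}|\chi(t)|\,\frac{dt}t. \tag{3.1}$$

For a suitable fixed $A$ this applies to $F$ and, with probability tending to 1, to $F^*$.

We first show that the integrals are negligible. Let $f_0$ and $f$ be the characteristic functions of $X_0$ and $Y$. Put $u\equiv(3-\sqrt3)s/(2\pi)$. Because $\sqrt3$ is badly approximable, for $s\ge s_0>0$ we have

$$1-|f_0(s)|^2\ge c\big[\operatorname{dist}(u,\mathbb Z)^2+\operatorname{dist}\{(2+\sqrt3)u,\mathbb Z\}^2\big]\ge c(s_0)s^{-2}.$$

Taking $s=t/(n+1)^{1/2}$, we obtain for $t\ge\frac12c_An^{1/2}$,

$$1-|f(t)|^2\ge\max(cs^{-2},\,1-e^{-s^2/n})\ge cn^{-1/2}.$$

This disposes of the integral for $F$.

Let $\hat f$ be the empirical characteristic function of the $Y_j$, and put $m\equiv\lfloor n/2\rfloor$. Then $|\hat f(t)|^n\le\exp\{-\frac n2(1-|\hat f(t)|^2)\}\le e^{-mU/2}$, where $U$ is the $U$-statistic with kernel $1-\cos t(y-y')$. Following Hoeffding (1963), write $U$ as an average of means of $m$ independent terms and apply Jensen's inequality. This gives

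$$E|\hat f(t)|^n\le\exp\{-\tfrac14m(1-|f(t)|^2)\}\le\exp(-cn^{1/2})$$

in the same range of $t$. The characteristic function of $F^*$ has modulus $|\hat f(t/V)|^n$, and $V\to1$ in probability. So the integral for $F^*$ is $o_p(n^{-3/2})$.

It remains to compare cumulants. The population has $k_3=2+O(n^{-1})$, so $\Delta\asymp n^{-1/2}$. The sample and population values of $k_4$ differ by $O_p(n^{-1/2})$. The first three sample moments of $W$ are within $O_p(n^{-1/2})$ of $0,1,2$. Expanding about these values shows that the sample value of $k_3$ is

$$2+n^{-1}\sum_jp(W_j)+O_p(n^{-1}).$$

Since $p(X_0)=0$, the mean and variance of $p(W)$ are both $O(n^{-1})$. The sample value of $k_3$ is therefore $2+O_p(n^{-1})$, and (3.1) yields $\Delta^*=O_p(n^{-3/2})$.

For a fixed skewed law with a density and all moments finite, the same argument gives the classical orders $\Delta\asymp n^{-1/2}$ and $\Delta^*=O_p(n^{-1})$. Hence Theorem 2.3 is sharp too.

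**4. Proofs.** Let $f$ be the characteristic function of $Y$, let $\hat f(t)\equiv n^{-1}\sum_je^{itY_j}$, and let $\psi$ be the characteristic function of $F^*$. If $w$ is smooth with compact support, and $G,G'$ have characteristic functions $\chi,\chi'$, then

$$\Big|\int w(t)e^{t^2/2}\{\chi(t)-\chi'(t)\}\,dt\Big|\le C_w\|G-G'\|. \tag{4.1}$$

Indeed, the integral equals $\int h\,d(G-G')$ for a Schwartz function $h$, and we may integrate by parts.

We begin with an estimate of a familiar type; compare Hall (1988) and Klartag and Sodin (2011).

LEMMA 4.1. *If $V>0$, then $|\psi(t)e^{t^2/2}|\le C$ for complex $|t|\le\hat\kappa^{-1/6}$, and*

$$\int_0^{\hat\kappa^{-1/2}}|\psi(t)-e^{-t^2/2}|\,\frac{dt}t\le C(|\hat\gamma|+\hat\kappa).$$

PROOF. Write $\psi=\alpha^n$, where $\alpha(t)\equiv n^{-1}\sum_je^{itZ_j}$. If $|t|\le\hat\kappa^{-1/6}$, then $|tZ_j|\le1$ for all $j$. Hence $|\alpha(t)-1|\le(e-2)|t|^2/n<\frac12$, and

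$$n\{\alpha(t)-1\}=-\tfrac12t^2-\tfrac i6\hat\gamma t^3+O(\hat\kappa|t|^4).$$

Taking logarithms and using $n^{-1}\le\hat\kappa$, we get

$$\psi(t)e^{t^2/2}=\exp\{-\tfrac i6\hat\gamma t^3+O(\hat\kappa|t|^4)\}.$$

The exponent is bounded, by (2.1). This proves the first assertion and bounds the integral over $t\le\hat\kappa^{-1/6}$.

The difference of two independent draws from the $Z_j$ has second moment $2/n$ and fourth moment $2\hat\kappa/n+6/n^2\le8\hat\kappa/n$. So for real $t$,

$$|\alpha(t)|^2\le1-t^2/n+\hat\kappa t^4/(3n).$$

For $\hat\kappa^{-1/6}\le t\le\hat\kappa^{-1/2}$ it follows that $|\psi(t)|+e^{-t^2/2}\le2e^{-t^2/3}\le2\hat\kappa t^6e^{-t^2/3}$. This bounds the rest of the integral. □

PROOF OF LEMMA 2.1. Write $\psi(t)e^{t^2/2}=\sum_kg_kt^k$, so that $g_3=-i\hat\gamma/6$ and $g_4=(\hat\kappa-3n^{-1})/24$. Lemma 4.1 and Cauchy's estimates give $|g_k|\le C\hat\kappa^{k/6}$. On $|t|\le\frac12$, the terms with $k\ge12$ therefore contribute $O(\hat\kappa^2)$.

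For $k=3,4$, choose a smooth $w_k$ supported in $[-\frac12,\frac12]$ with $\int t^jw_k(t)\,dt=\delta_{jk}$ for $0\le j\le11$. For $G$ with characteristic function $\chi$, set

$$\ell_3(G)\equiv\operatorname{Re}\Big\{6i\int w_3e^{t^2/2}\chi\,dt\Big\},\qquad\ell_4(G)\equiv\operatorname{Re}\Big\{24\int w_4e^{t^2/2}\chi\,dt\Big\}.$$

These have the required properties, by (4.1). □

PROOF OF THEOREM 2.1. Put $\varepsilon\equiv\Delta+n^{-1}$. Since $\Delta^*\le1$, we may assume that $\varepsilon$ is below any given absolute constant. In this proof, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in everything else.

We need a reversed Berry–Esseen inequality in the spirit of Hall and Barbour (1984). As we assume no moments, we include a proof.

LEMMA 4.2. *Put $\tau\equiv nE\min(Y^4,1)$ and $m_k\equiv nE\{Y^kI(|Y|\le1)\}$. For small $\varepsilon$,*

$$\beta\equiv\tau+|m_1|+|m_2-1|+|m_3|\le C\varepsilon.$$

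PROOF. For $|t|\le1$,

$$D(t)\equiv n\{f(t)-1\}+\tfrac12t^2=im_1t-\tfrac12(m_2-1)t^2-\tfrac i6m_3t^3+O(\tau). \tag{4.2}$$

By the continuity theorem, $n\log f(t)=-\frac12t^2+o(1)$ uniformly on $[-1,1]$. It follows that $D=o(1)$ there, and that

$$f(t)^ne^{t^2/2}-1=D(t)+O(|D(t)|^2+n^{-1})=D(t)+o(1)\beta+O(\varepsilon).$$

So by (4.1), for each fixed smooth $w$ supported in $[-1,1]$,

$$\Big|\int wD\Big|\le C_w\varepsilon+o(1)\beta. \tag{4.3}$$

Let $k$ be a smooth even probability density supported in $[-\frac12,\frac12]$, with characteristic function $\tilde k$, and take $w=2k-k*k$. Then $\int w=1$ and $\int t^2w=0$, whence

$$-\int wD=nE\{1-\tilde k(Y)\}^2\ge c\tau.$$

Thus $\tau\le C\varepsilon+o(1)\beta$. Now apply (4.3) to three functions dual to $t,t^2,t^3$, and use (4.2). We obtain $\beta\le C\varepsilon+o(1)\beta$, which proves the lemma. □

Since $\Delta^*\le\varepsilon+\|F^*-\Phi\|$, it suffices to bound $\|F^*-\Phi\|$. Conditioning each observation on $|Y_j|\le1$ changes the law of the sample by at most $\tau\le C\varepsilon$ in total variation. At the cost of this probability, and keeping the same number $\varepsilon$, we may therefore assume that

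$$|Y|\le1,\qquad\|F-\Phi\|+|nEY|+|nEY^2-1|+|nEY^3|+nEY^4\le C\varepsilon. \tag{4.4}$$

By Chebyshev's inequality, the event

$$\mathscr E\equiv\Big\{\tfrac12\le\sum_jY_j^2\le2,\ S^2\le n/4\Big\}$$

has probability at least $1-C\varepsilon$. On $\mathscr E$ we have $\frac14\le V^2\le2$. By symmetrization and Jensen's inequality,

$$E\Big|\sum_jY_j^3-nEY^3\Big|\le2E\Big(\sum_jY_j^6\Big)^{1/2}\le2E\Big(\sum_jY_j^4\Big)^{3/4}\le C\varepsilon^{3/4}.$$

In view of (2.2) and $E|S|\le C$, this gives

$$E(|\hat\gamma|;\mathscr E)\le C\varepsilon^{3/4},\qquad E(\hat\kappa;\mathscr E)\le C\varepsilon. \tag{4.5}$$

It remains to treat frequencies beyond the range of Lemma 4.1. Put

$$R\equiv\varepsilon^{-1/2},\qquad\Lambda\equiv\log R,$$

and note that $n\ge R^2$. For $\omega=(t,\theta)$ in the group $\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, write $\omega(y)\equiv ty+\theta$ and

$$q(\omega)\equiv nE\{1-\cos\omega(Y)\},\qquad\hat q(\omega)\equiv\sum_j\{1-\cos\omega(Y_j)\}.$$

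Then $\min_\theta q(t,\theta)=n(1-|f(t)|)$, and likewise for $\hat q$ and $\hat f$. Because $1-\cos x=2\sin^2(x/2)$, the functions $q^{1/2}$ and $\hat q^{1/2}$ are even and subadditive. The use of this property to control level sets goes back to Halász (1977).

Let $\Omega$ be the subgroup in which $t$ is an integer and $\theta$ is a multiple of $2\pi/\lceil n^{1/2}\rceil$. All sums over $\omega$ or $\theta$, and all counts of points, refer to $\Omega$.

LEMMA 4.3. *Assume (4.4), with $\varepsilon$ small.*

(i) *For each $t$ and each $s\ge1$, at most $Cs^{1/2}$ values of $\theta$ satisfy $q(t,\theta)\le s$. Consequently $\sum_\theta e^{-q(t,\theta)/5}\le C$.*

(ii) *There is an absolute $c_0>0$ such that $q(t,\theta)\ge t^2/4$ for $|t|\le c_0R$.*

(iii) *At most $C\Lambda(1+T/R)$ points satisfy $|t|\le T$ and $q\le80\Lambda$.*

(iv) *For $T\ge\Lambda$,*

$$\sum_{\omega:\ \Lambda\le|t|\le T}e^{-2q(\omega)}\le R^{-4+o(1)}T^2.$$

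PROOF. If $\theta$ and $\theta'$ both satisfy the condition in (i), subadditivity gives $n\{1-\cos(\theta-\theta')\}\le4s$. This proves (i). Part (ii) follows from

$$q(t,\theta)\ge\tfrac n2(1-|f(t)|^2)\ge\tfrac12t^2\,n\operatorname{var}Y-C\varepsilon t^4.$$

Suppose two points have $q\le80\Lambda$ and $|t-t'|\le c_0R$. Their difference has $q\le320\Lambda$, so $|t-t'|\le C\Lambda^{1/2}$ by (ii). Together with (i), this proves (iii).

In (iv), the terms with $q>20\Lambda$ contribute at most $CTR^{-36}$, by (i). Suppose $q(t,\theta)\le20\Lambda$, $|t|\ge\Lambda$ and $|s-t|\le\frac12$. Subadditivity gives $q(s,\theta)\le q(t,\theta)+C\Lambda^{1/2}$. Since $n\ge R^2$,

$$|f(s)|^n\ge\{1-q(s,\theta)/n\}^n\ge R^{-o(1)}e^{-q(t,\theta)}\ge2e^{-s^2/2}.$$

Each $t$ has at most $C\Lambda^{1/2}$ such values of $\theta$. By Plancherel's theorem, these terms therefore contribute at most

$$R^{o(1)}T^2\int|f(s)^n-e^{-s^2/2}|^2s^{-2}\,ds=R^{o(1)}T^2\,2\pi\int(F-\Phi)^2dx.$$

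By (4.4), $Ee^{\pm S}\le C$. Hence $|F(x)-\Phi(x)|\le C\min(\varepsilon,e^{-|x|})$, and the last integral is at most $C\Lambda R^{-4}$. □

For $R^{1/2}\le T\le4R^{3/2}$, define

$$\mathscr P_T\equiv\{\omega\in\Omega:\ T/2<|t|\le T,\ q(\omega)\le20\Lambda\}.$$

Call $B\subset\Omega$ symmetric if $B=-B$. For nonempty symmetric $B\subset\mathscr P_T$, put

$$\xi_B(y)\equiv-\log\Big[|B|^{-1}\sum_{\omega\in B}e^{-\{1-\cos\omega(y)\}}\Big],\qquad\Gamma_B\equiv nE\xi_B(Y).$$

Then $0\le\xi_B\le2$, and Jensen's inequality gives $\Gamma_B\le20\Lambda$. The next lemma is the main step. Its use of translates of a random triple is adapted from the almost-periodicity argument of Croot and Sisask (2010).

LEMMA 4.4. *Assume (4.4), with $\varepsilon$ small. For all such $T$ and $B$,*

$$|B|e^{-\Gamma_B}\le TR^{-1.501}.$$

PROOF. Since $B$ is nonempty, Lemma 4.3(ii) forces $T\ge c_0R$. Define $a$ and $d$ by $T=R^{1+a}$ and $|B|=R^{a-d}$. By Lemma 4.3(iii),

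$$-o(1)\le d\le a\le\tfrac12+o(1).$$

We must prove that

$$d+\Gamma_B/\Lambda\ge0.501. \tag{4.6}$$

Put $v_l(y)\equiv|B|^{-1}\sum_{\omega\in B}\{1-\cos l\omega(y)\}$. The map $\omega\mapsto l\omega$ is at most $l$-to-one. So for $1\le l\le4$, Jensen's inequality and Lemma 4.3(iv) give

$$nEv_l(Y)\ge-\tfrac12\log\Big\{|B|^{-1}\sum_{\omega\in B}e^{-2q(l\omega)}\Big\}\ge\{1-\tfrac12a-\tfrac12d-o(1)\}\Lambda. \tag{4.7}$$

The Fourier series of $e^{\cos x}$ yields

$$1-e^{-(1-\cos x)}=\sum_{l\ge1}b_l(1-\cos lx),\qquad b_l\equiv\frac2e\sum_{k\ge0}\frac{2^{-l-2k}}{k!\,(k+l)!}>0.$$

The terms with $k\le3$ show that $b_1>0.4158$ and $b_2+b_3+b_4>0.118$. Moreover,

$$\xi_B=-\log\Big(1-\sum_lb_lv_l\Big)\ge-\log(1-b_1v_1)+\sum_{l=2}^4b_lv_l. \tag{4.8}$$

*Case 1: $d\ge a/3-0.01$.* By (4.7) and (4.8),

$$d+\Gamma_B/\Lambda\ge d+0.533(1-\tfrac12a-\tfrac12d)-o(1)\ge0.525-0.022a-o(1),$$

and (4.6) follows.

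*Case 2: $d<a/3-0.01$.* Put $H(v)\equiv v(2-v)/(3-4v+2v^2)$. We first show that

$$nEH\{v_1(Y)\}\ge\{1-3d-o(1)\}\Lambda. \tag{4.9}$$

Let $L\equiv\Lambda^5R^{1+3d}$, so that $\Lambda\le L\le T$. Give each triple $(\omega_1,\omega_2,\omega_3)\in B^3$ the label

$$\big(\omega_2-\omega_1,\ \omega_3-\omega_1,\ \lfloor t_1/L\rfloor\big),$$

where $t_1$ is the first coordinate of $\omega_1$. The two differences have $q\le80\Lambda$ and $|t|\le2T$. By Lemma 4.3(iii), the number of labels is at most

$$C(\Lambda R^a)^2\,T/L=C\Lambda^{-3}|B|^3.$$

Choose a triple uniformly from $B^3$, and then a second triple uniformly from those with the same label. Write $\mathbf P$ and $\mathbf E$ for probability and expectation in this experiment. The two triples differ by $(\zeta,\zeta,\zeta)$ for some $\zeta\in\Omega$ whose first coordinate has modulus less than $L$.

For any fixed $\zeta_0$, the probability $\mathbf P(\zeta=\zeta_0)$ is at most the number of labels divided by $|B|^3$, and so at most $C\Lambda^{-3}$. By Lemma 4.3(iii), the probability that $\zeta$ lies in $\{|t|<\Lambda,\ q\le2\Lambda\}$ is therefore $o(1)$. Outside that set, either $q(\zeta)>2\Lambda$, or Lemma 4.3(iv) with $T=L$ gives $q(\zeta)\ge\{1-3d-o(1)\}\Lambda$. Hence

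$$\mathbf Eq(\zeta)\ge\{1-3d-o(1)\}\Lambda. \tag{4.10}$$

Now fix $y$. Since $B$ is symmetric, $\rho\equiv\mathbf Ee^{i\omega_1(y)}$ is real and equals $1-v_1(y)$. The variable $\eta\equiv\sum_{k=1}^3e^{i(\omega_k-\omega_1)(y)}$ is a function of the label, and

$$\mathbf E\{e^{i\omega_1(y)}\eta\}=3\rho,\qquad\mathbf E|\eta|^2=3+6\rho^2.$$

Given the label, the two triples are independent and identically distributed. By the Cauchy–Schwarz inequality,

$$\mathbf E\cos\zeta(y)=\mathbf E\big|\mathbf E(e^{i\omega_1(y)}\mid\text{label})\big|^2\ge\frac{9\rho^2}{3+6\rho^2}=1-H\{v_1(y)\}.$$

Integrating over $y$ and using (4.10) proves (4.9).

Next we check that for $0\le v\le2$,

$$-\log(1-b_1v)\ge0.177v+0.28H(v). \tag{4.11}$$

Three terms of the logarithmic series, followed by $v^2\ge1.2v-0.36$, give

$$-\log(1-b_1v)\ge v(0.4158+0.0864v+0.0239v^2)\ge v(0.407+0.115v).$$

So it suffices to show that

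$$(0.23+0.115v)(3-4v+2v^2)-0.28(2-v)=0.23v^3-0.295v+0.13$$

is nonnegative. Its minimum on $v\ge0$ occurs at $v_0=(0.295/0.69)^{1/2}<0.66$, and equals $0.13-\frac23(0.295)v_0>0$. This proves (4.11).

Combining (4.7), (4.8), (4.9) and (4.11), we obtain

$$\begin{aligned}d+\Gamma_B/\Lambda&\ge d+0.295(\tfrac34-\tfrac12d)+0.28(1-3d)-o(1)\\&=0.50125+0.0125d-o(1).\end{aligned}$$

Since $d\ge-o(1)$, (4.6) follows. □

LEMMA 4.5. *Assume (4.4), with $\varepsilon$ small. With probability at least $1-C\varepsilon^c$,*

$$J\equiv\int_{R^{1/2}}^{R^{3/2}}|\hat f(s)|^n\,\frac{ds}s\le R^{-3/2}.$$

PROOF. Let $B\subset\mathscr P_T$ be nonempty and symmetric. For $\omega\in B$, put

$$\mu(\omega)\equiv nE\big[\exp\{\xi_B(Y)-1+\cos\omega(Y)\}-1\big].$$

By the definition of $\xi_B$, the average of $\mu$ over $B$ is zero. Also $\mu$ is even, and $\mu\ge-q\ge-20\Lambda$. Hence $B'\equiv\{\omega\in B:\mu(\omega)\le1\}$ is symmetric, and $|B'|\ge|B|/(1+20\Lambda)$.

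Write $\Xi\equiv\sum_j\xi_B(Y_j)$ and $\delta\equiv10^{-4}$. For $\omega\in B'$ we have $Ee^{\Xi-\hat q(\omega)}=\{1+\mu(\omega)/n\}^n\le e$. By Markov's inequality,

$$P\Big\{e^\Xi\sum_{\omega\in B'}e^{-\hat q(\omega)}>R^\delta|B|\Big\}\le eR^{-\delta}.$$

The summands of $\Xi$ are nonnegative, and $nE\xi_B(Y)^2\le2\Gamma_B\le40\Lambda$. Chernoff's method, with $e^{-x}\le1-x+\frac12x^2$ for $x\ge0$, gives

$$P(\Xi<\Gamma_B-\delta\Lambda)\le\exp(-\delta^2\Lambda/80).$$

So by Lemma 4.4, with probability at least $1-CR^{-c}$,

$$\sum_{\omega\in B'}e^{-\hat q(\omega)}\le R^{2\delta}|B|e^{-\Gamma_B}\le TR^{-1.5008}. \tag{4.12}$$

Start with $B=\mathscr P_T$, remove $B'$, and repeat with the remaining symmetric set. All these sets are nonrandom. Since $|\mathscr P_T|\le R$ by Lemma 4.3(iii), the process ends within $C\Lambda^2$ steps. Carry it out for each power of two $T$ in $[R^{1/2},4R^{3/2}]$. This produces at most $C\Lambda^3$ sets $B'$, and (4.12) holds for all of them with probability at least $1-C\Lambda^3R^{-c}$.

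For the remaining points, note that $1-e^{-v}\ge2v/5$ on $[0,2]$, so $Ee^{-\hat q}\le e^{-2q/5}$. By Lemma 4.3(i), for each $t$,

$$\sum_{\theta:\ q(t,\theta)>20\Lambda}Ee^{-\hat q(t,\theta)}\le CR^{-4}.$$

Applying Markov's inequality to these terms and adding the bounds (4.12), we find that with probability at least $1-CR^{-c}$,

$$\sum_{R^{1/2}\le t\le2R^{3/2}}t^{-1}\sum_\theta e^{-\hat q(t,\theta)}\le C\Lambda^3R^{-1.5008}. \tag{4.13}$$

Finally we pass from $\Omega$ to real $s$. Let $\theta$ minimize $\hat q(s,\cdot)$, so that $|\hat f(s)|^n\le e^{-\hat q(s,\theta)}$. Choose $(t,\theta')\in\Omega$ with $t=\lceil s\rceil$ and $|\theta'-\theta|\le\pi n^{-1/2}$. On $\mathscr E$ we have $\hat q(t-s,\theta'-\theta)\le2+\pi^2$. If $\hat q(s,\theta)\le2\Lambda$, subadditivity then gives $\hat q(t,\theta')\le\hat q(s,\theta)+C\Lambda^{1/2}$. Thus on $\mathscr E$,

$$|\hat f(s)|^n\le R^{-2}+R^{o(1)}\sum_{\theta'}e^{-\hat q(\lceil s\rceil,\theta')}.$$

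Integrating and using (4.13) proves the lemma. □

We can now finish the proof of the theorem. By (4.5), with probability at least $1-C/R$ the event $\mathscr E$ occurs and $\hat\kappa\le(2R)^{-1}$. In that case $\hat\kappa^{-1/2}/V\ge R^{1/2}$. Apply Esseen's smoothing inequality with cutoff $VR^{3/2}$, use Lemma 4.1, and recall that $|\psi(t)|=|\hat f(t/V)|^n$. We obtain

$$\|F^*-\Phi\|\le C(|\hat\gamma|+\hat\kappa+J+R^{-3/2}).$$

Since $R^{-3/2}=\varepsilon^{3/4}$, it follows from (4.5) and Lemma 4.5 that

$$P(\Delta^*>x\varepsilon^{3/4})\le Cx^{-1}+C\varepsilon^c.$$

The left side vanishes unless $x\le\varepsilon^{-3/4}$, and in that range $\varepsilon^c\le x^{-4c/3}$. □

PROOF OF THEOREMS 2.2 AND 2.3. Take $\nu=3$ for Theorem 2.2 and $\nu=2$ for Theorem 2.3. If the theorem in question fails, there is a sequence of sample sizes and distributions, of the kind it allows, along which

$$\Delta^*=o_p\{(\Delta+n^{-1/2})^\nu\}. \tag{4.14}$$

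All limits below are taken along this sequence, and we pass to subsequences freely. Note that $\Delta^*\to0$ in probability.

*Step 1: $P(V=0)\to0$ and $n\to\infty$.* Let $p$ be the largest mass of an atom of $Y$. Then $p^n\le P(V=0)\le p^{n-1}$, and $\Delta\ge\frac12p^n\ge\frac12P(V=0)^2$. Since $\Delta^*=\Delta$ when $V=0$, we must have $P(V=0)\to0$.

If $n$ were bounded along a subsequence, then $p\to0$ along it. But the atoms of $F$ have mass at most $p$, whereas $F^*$ has an atom of mass at least $n^{-n}$ when $V>0$. This contradicts $\Delta^*\to0$.

*Step 2: $F$ converges weakly to $\Phi$, and $\hat\kappa\to0$ in probability.* By Lemma 4.1 and Cauchy's estimates, the sixth moment of $F^*$ is bounded by an absolute constant. Since $\Delta^*\to0$, the laws $F$ are tight, and we may assume that they converge weakly to some $G$. Then $F^*$ converges weakly to $G$ in probability, together with its first four moments. So $G$ has zero mean and unit variance, and $\hat\kappa$ converges in probability to the fourth cumulant $\kappa_0$ of $G$.

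By the convergence theorem for triangular arrays (Gnedenko and Kolmogorov, 1968), $Y\to0$ in probability and $G$ is infinitely divisible. Its Lévy measure $\Pi$ satisfies $nP(Y\in A)\to\Pi(A)$ for continuity sets $A$ bounded away from zero, and $\kappa_0=\int x^4\,d\Pi$.

Suppose $\kappa_0>0$. Choose $0<a<b$ such that $\pm a,\pm b$ are not atoms of $\Pi$ and $\Pi(a<|x|<b)>0$. For any fixed $K$, the following event has probability bounded away from zero in the limit: at least $K$ observations satisfy $a<|Y_j|<b$, at least $K$ satisfy $|Y_j|<a/2$, and none satisfies $|Y_j|\ge b$. On this event $V^2\ge Ka^2/8$, and so

$$\hat\kappa\le\max_jZ_j^2\le32b^2/(Ka^2).$$

For large $K$ this contradicts $\hat\kappa\to\kappa_0$. Hence $\kappa_0=0$, $\Pi=0$ and $G=\Phi$.

*Step 3: $\hat\gamma$ and $\hat\kappa$ are nearly constant.* The Berry–Esseen theorem and (2.1) give $\Delta+n^{-1/2}\le\Delta^*+C\hat\kappa^{1/2}$. With (4.14) this shows that $\Delta+n^{-1/2}=O_p(\hat\kappa^{1/2})$, and then that $\Delta^*=o_p(\hat\kappa^{\nu/2})$.

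Define the nonrandom numbers $\gamma\equiv\ell_3(F)$ and $\kappa\equiv\ell_4(F)+3n^{-1}$. By Lemma 2.1 and Step 2,

$$|\hat\gamma-\gamma|+|\hat\kappa-\kappa|=o_p(\hat\kappa^{\nu/2}). \tag{4.15}$$

In particular, $\hat\kappa/\kappa\to1$ in probability, $\kappa\to0$ and $\liminf n\kappa\ge1$.

*Step 4: truncation and rescaling.* The normal convergence criterion gives $nP(|Y|>a)\to0$ for each $a>0$, together with

$$nE\{YI(|Y|\le1)\}\to0,\qquad nE\{Y^2I(|Y|\le1)\}\to1.$$

Hence $V\to1$ in probability. Since $\overline Y=O_p(n^{-1})$, Minkowski's inequality shows that $Q\equiv\sum_jY_j^4/\kappa\to1$ in probability. Therefore $nP(Y^4>2\kappa)\to0$.

Condition each observation on $Y_j^4\le2\kappa$. This changes the law of the sample by $o(1)$ in total variation, so (4.15) and $Q\to1$ remain true. We now have $nEY\to0$ and $nEY^2\to1$. Also $\operatorname{var}Q\le2EQ$. As $Q$ is tight, it is bounded in $L^2$, and so $EQ\to1$.

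Next replace $Y$ by $(Y-EY)/(n\operatorname{var}Y)^{1/2}$. This leaves $\hat\gamma$ and $\hat\kappa$ unchanged. The shift is $o(n^{-1})$ and the scale factor tends to 1. By Minkowski's inequality again, we may therefore assume that

$$EY=0,\quad nEY^2=1,\quad r^2\equiv nEY^4\sim\kappa,\quad Y^4\le3r^2,\quad r^{-2}\sum_jY_j^4\to1\ \text{in probability}.$$

Put $U\equiv Y/r$, $\lambda\equiv(nr^2)^{-1}$ and $g\equiv E(U^3)/\lambda$. Then

$$0<\lambda\le1,\qquad|g|\le1,\qquad EU^2=EU^4=\lambda,\qquad U^4\le3r^{-2}.$$

*Step 5: linearization.* Let $M_k\equiv r^2\sum_jU_j^k$. Its mean is $E(U^k)/\lambda$, and its variance is at most $r^2E(U^{2k})/\lambda$. The variance is thus at most $r^2$ for $k=1,2$, and at most $\sqrt3\,r$ for $k=3$. With Step 4, this gives

$$M_1=O_p(r),\quad M_2=1+O_p(r),\quad M_3=g+o_p(1),\quad M_4=1+o_p(1).$$

The sample mean of the $U_j$ is $\lambda M_1$. Hence $V^2=M_2-\lambda M_1^2$, and

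$$V^3\hat\gamma/r=M_3-3\lambda M_1M_2+O_p(r^3),\qquad V^4\hat\kappa/r^2=M_4-4\lambda M_1M_3+O_p(r^2).$$

Expanding the powers of $V$, we find that

$$\frac{\hat\gamma}r=g+r^2\sum_jp_3(U_j)+o_p(r),\qquad\frac{\hat\kappa}{r^2}=1+r^2\sum_jp_4(U_j)+o_p(r),$$

where

$$p_3(u)\equiv u^3-\tfrac32gu^2-3\lambda u+\tfrac12g\lambda,\qquad p_4(u)\equiv u^4-2u^2-4g\lambda u+\lambda.$$

Both $p_3(U)$ and $p_4(U)$ have zero mean.

Let $p$ stand for $p_3$ if $\nu=2$, and for either polynomial if $\nu=3$. By (4.15), $r\sum_jp(U_j)$ differs from a constant by $o_p(1)$. Let $U'$ be an independent copy of $U$. Symmetrization and the degenerate convergence criterion give $nE\min[1,r^2\{p(U)-p(U')\}^2]\to0$, that is,

$$\lambda^{-1}E\min\big[r^{-2},\{p(U)-p(U')\}^2\big]\to0. \tag{4.16}$$

We have $P(|U'|\le2)\ge\frac34$. There is an absolute $u_0\ge2$ such that $|p_3(u)-p_3(u')|\ge u^2$ whenever $|u|>u_0$ and $|u'|\le2$. Since $U^4\le3r^{-2}$, (4.16) with $p=p_3$ implies

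$$\lambda^{-1}E\{U^4I(|U|>u_0)\}\to0. \tag{4.17}$$

Write $\langle h\rangle\equiv\lambda^{-1}E\{h(U)I(|U|\le u_0)\}$. By (4.17),

$$\langle u\rangle\to0,\quad\langle u^2\rangle\to1,\quad\langle u^3\rangle-g\to0,\quad\langle u^4\rangle\to1,\quad\langle p\rangle\to0.$$

Restrict (4.16) to the event that $|U|$ and $|U'|$ are at most $u_0$. There the minimum is eventually its second argument, so $P(|U|\le u_0)\langle p^2\rangle-\lambda\langle p\rangle^2\to0$. Hence

$$\langle p^2\rangle\to0. \tag{4.18}$$

The quantities $g$, $\lambda$, $\langle u^5\rangle$ and $\langle u^6\rangle$ are bounded. We may assume that they converge, to $g_0$, $\lambda_0$, $\mu_5$ and $\mu_6$ respectively.

*Step 6: conclusion when $\nu=3$.* By (4.18) and the Cauchy–Schwarz inequality, $\langle u^jp_k\rangle\to0$ for $j=1,2,3$ and $k=3,4$. The limits of $\langle up_3\rangle$, $\langle u^2p_3\rangle$ and $\langle up_4\rangle$ give

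$$1=\tfrac32g_0^2+3\lambda_0,\qquad\mu_5=\tfrac32g_0+\tfrac52g_0\lambda_0,\qquad\mu_5=2g_0+4g_0\lambda_0.$$

The last two equations force $g_0=0$, and the first then gives $\lambda_0=\frac13$. Now $\langle u^3p_3\rangle\to0$ yields $\mu_6=3\lambda_0=1$, whereas $\langle u^2p_4\rangle\to0$ yields $\mu_6=2-\lambda_0=\frac53$. This contradiction proves Theorem 2.2.

*Step 7: conclusion when $\nu=2$.* Here $U=\lambda^{1/2}\tilde X$, where $\tilde X$ is obtained from $X$ by conditioning on an event whose probability tends to 1 and restandardizing. Thus $\tilde X\to X$ in distribution, and $\tilde X^2$ is uniformly integrable. If $\lambda_0=0$, then

$$\langle u^4\rangle=E\{\tilde X^2U^2I(|U|\le u_0)\}\to0,$$

contrary to $\langle u^4\rangle\to1$. So $\lambda_0>0$.

By (4.17) and (4.18), $p_3(U)\to0$ in probability. The limiting monic cubic therefore vanishes almost surely at $\lambda_0^{1/2}X$. Hence $X$ takes at most three values, contrary to assumption. This proves Theorem 2.3. □
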